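# Cautious Multiple-Step Greedy Policies: An Exponential Gap Between Fixed and Geometric Lookahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** A soft update toward a multiple-step greedy policy can make a policy worse. Efroni, Dalal, Scherrer and Mannor [3] repaired this with a cautious operator, which takes the lookahead action only where its 1-step advantage is nonnegative. They proved asymptotic convergence for the $\kappa$-greedy policy. We study how far this guarantee can be strengthened when values are exact. For every depth $h\ge2$ and every non-summable stepsize sequence bounded by $1/2$, we construct MDPs of effective horizon $H$ on which the cautious $h$-greedy update needs total stepsize $e^{\Omega(H/h)}$ to halve its error. For $h=2$ we nearly match this with an upper bound of $e^{O(H\log^2H)}$. In contrast, we prove that $O(H)$ suffices for the cautious $\kappa$-greedy update, for every $\kappa$ and every MDP.

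## 1 Introduction

Soft updates toward the 1-step greedy policy underlie Conservative Policy Iteration [5] and Actor-Critic methods [7]. With exact values, they converge linearly at a rate independent of the number of states [1]. Deeper lookahead is successful in practice [12], and it accelerates Policy Iteration (PI) when updates are hard. This was shown in [2] both for the fixed-depth $h$-greedy policy and for the geometrically weighted $\kappa$-greedy policy. The acceleration extends to mirror descent with large adaptive stepsizes [10], although partial policy evaluation can destroy the contraction [4].

For small stepsizes, Efroni et al. [3] showed that both kinds of lookahead lose monotonic improvement. They restored it with a cautious operator, and proved that the resulting online $\kappa$-PI algorithm converges. They gave no rate, and did not treat the $h$-greedy case. Monotonicity alone says little about either question, since improvements can be arbitrarily small [9].

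Here we show that the two kinds of lookahead behave very differently under this operator. With hard updates and $h=3$, it can stall for a number of iterations linear in the number of states, at discount $0.9$ (Section 4). Our main result is that with soft updates, already at $h=2$, it can stall for a time exponential in the horizon, and that this is nearly the worst possible (Section 5). With the $\kappa$-greedy policy, it always keeps the dimension-free rate of the 1-step update (Section 6). Exponential lower bounds are known for softmax policy gradient [8], where vanishing gradients cause the delay. In our setting, every state takes the full prescribed step at every iteration.

## 2 Preliminaries

We consider finite Markov Decision Processes (MDPs) [11] with state space $\mathcal S$, state-dependent action sets, rewards $r$, transitions $P$ and discount $\gamma\in(0,1)$. The effective horizon is $H=1/(1-\gamma)$. A stationary policy $\pi$ has value $v^\pi$, and $v^*$ is the optimal value. The Bellman operators are
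$$T^\pi v=r^\pi+\gamma P^\pi v,\qquad Tv=\max_\pi T^\pi v .$$
Inequalities between vectors are entrywise, and $\|\cdot\|$ is the max norm.

The *advantage* of action $a$ at $s$ is $q^\pi(s,a)-v^\pi(s)$, where $q^\pi(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)v^\pi(s')$. Our statements are invariant under increasing affine transformations of the rewards, so all examples can be given rewards in $[0,1]$.

## 3 The Cautious $h$- and $\kappa$-Greedy Updates

We recall the two policy classes of [2]. An $h$-greedy policy with respect to $v$ maximizes, at every state, the *score*
$$r(s,a)+\gamma\sum_{s'}P(s'|s,a)\,(T^{h-1}v)(s').$$
For $\kappa\in[0,1]$, let
$$T_\kappa^\pi v=(I-\kappa\gamma P^\pi)^{-1}\big(r^\pi+(1-\kappa)\gamma P^\pi v\big),\qquad T_\kappa v=\max_\pi T^\pi_\kappa v .$$
A $\kappa$-greedy policy attains this maximum. The operator $T_\kappa$ is monotone, fixes $v^*$, and contracts by $\xi=\gamma(1-\kappa)/(1-\kappa\gamma)$ [2].

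> **Algorithm 1: Cautious $h$-PI and cautious $\kappa$-PI**
>
> Given $\pi_0$ and stepsizes $\alpha_n\in(0,1]$, repeat for $n=0,1,\dots$
> 1. Let $v_n=v^{\pi_n}$, and let $g_n$ be $h$-greedy (respectively $\kappa$-greedy) with respect to $v_n$.
> 2. At each $s$, *accept* $b_n(s)=g_n(s)$ if its advantage is nonnegative. Otherwise *reject* it, and let $b_n(s)$ be 1-step greedy.
> 3. Set $\pi_{n+1}=(1-\alpha_n)\pi_n+\alpha_nb_n$.

The $\kappa$ version is the policy update of [3, Algorithm 1], run synchronously with exact critics. The $h$ version applies the same test to the other policy class.

Write $E_n=\|v^*-v_n\|$ and $t_n=\sum_{i<n}\alpha_i$. The *halving time* is $t_n$ at the first $n$ with $E_n\le E_0/2$. It is at most the corresponding number of iterations.

Let $A_n=T^{b_n}v_n-v_n$. The test ensures $A_n\ge\max\{0,T^{g_n}v_n-v_n\}$, and the usual performance difference identity [5] gives
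$$v_{n+1}-v_n=\alpha_n(I-\gamma P^{\pi_{n+1}})^{-1}A_n\ \ge\ \alpha_nA_n\ \ge\ 0. \tag{1}$$
For $h=1$, this yields $E_n\le e^{-t_n/H}E_0$, as in [1, Theorem 1(b)]. A halving time of $O(H)$ is therefore the benchmark.

## 4 Cautious $h$-Policy Iteration with Hard Updates

We start with a small example that shows the mechanism.

**Theorem 1.** *Let $\gamma=0.9$, $h=3$ and $\alpha_n\equiv1$. For every $M\ge1$, there are a deterministic MDP with $5M+4$ states and an initial policy for which cautious $h$-PI has $E_n=E_0=1$ for all $n<M$.*

*Proof sketch.* The full proof is in Appendix A. The *Procrastination MDP* is given below, with $1\le i\le 3M$ and $0\le m<M$. The state $\bot$ is absorbing with reward $0$. The initial policy takes the first listed action.

| State | Actions (reward, next state) |
|---|---|
| $x_0$ | $(0.1,\ x_0)$ |
| $x_i$ | wait $(0,\ d)$; climb $(0.1,\ x_{i-1})$ |
| $d$ | $(0,\ u)$ |
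| $u$ | stop $(0,\ \bot)$; cash $(0.5,\ \bot)$; defer$_m$ $(0,\ y_m)$ |
| $y_m$ | stop $(0,\ \bot)$; go $(-0.01,\ y'_m)$ |
| $y'_m$ | stop $(0,\ \bot)$; go $(-0.01/(m+1),\ x_{3m})$ |

At iteration $n$, the best plan from $u$ passes through $y_n$. Its first action is accepted, but its second is rejected at $y_n$. By the time $y_n$ switches, $u$ has moved to a slightly better plan through $y_{n+1}$. Thus $u$ always looks valuable to the lookahead, while its value stays $0$. This keeps most of the $x_i$ waiting. Three of them start to climb in each iteration, which supplies $u$ with its next plan. ∎

Without the test, the same lookahead satisfies $E_n\le\gamma^{3n}E_0$ [2]. The repeated abandonment of plans resembles the procrastination studied in [6], although no present bias is involved here.

## 5 Cautious $h$-Policy Iteration with Soft Updates

Soft updates appear to remove this problem. The state $u$ keeps some weight on its abandoned actions, and it gains when they start to pay. Our main result shows that this gain can be made exponentially small.

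**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $h\ge2$ and $\gamma\in(0,1)$, let $\alpha_n\in(0,1/2]$ with $\sum_n\alpha_n=\infty$, and let $M$ be an integer with $2\le M\le e^{cH/h}$. Then there are an MDP with at most $MH^2$ states and an initial policy for which cautious $h$-PI satisfies*
$$E_n\ge\tfrac23E_0>0\qquad\text{whenever } t_n\le M .$$
*During these iterations, at every state with more than one action, the $h$-greedy action is unique and has nonzero advantage.*

Thus neither a tie-breaking rule nor a strict inequality in the test prevents the stall.

*Proof sketch.* The full proof is in Appendix B. It suffices to treat $h=2$. Take $k$ of order $H$. We build two components, each of which sustains the other.

The first is a family of *sources*. A source waits because waiting leads, with small probability, to a state $u_\star$ that has a large unused advantage. The sources are released one after another. Within constant time of its release, a source has made all but $2^{-\Omega(k)}$ of its gain. Consequently, an exponentially small bonus makes each source better than all earlier ones, and exponentially many bonuses fit in a bounded range.

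The second is a *ladder* of $k$ levels, with $u_\star$ at the top. A ladder state can cash a source or defer to the level below. It keeps deferring to the state attached to the newest source, which still has constant weight on its initial, worthless action. The probability of descending the whole ladder is therefore $e^{-\Omega(k)}$. So $u_\star$ gains almost nothing, and the remaining sources continue to wait. ∎

The next theorem shows how little room is left (see Appendix C for the proof).

**Theorem 3.** *For every MDP and all stepsizes in $(0,1]$, cautious $h$-PI satisfies the following.*

1. *For every $h$, $\ t_nE_n\le H^2|\mathcal S|\,E_0$.*
2. *For $h=2$, with $K=\lceil H\ln(2H)\rceil$,*
$$E_n\le\exp\Big(-\frac{\lfloor t_n/2\rfloor}{2^{K+1}K!\,H}\Big)E_0 .$$

Consider $h=2$, large $H$, and any stepsizes allowed in Theorem 2. Up to rounding, the worst halving time over MDPs with at most $S$ states lies between
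$$\min\{S/H^2,\ e^{\Omega(H)}\}\qquad\text{and}\qquad\min\{2H^2S,\ e^{O(H\log^2H)}\}.$$
In particular, an exponential stall requires exponentially many states. The linear dependence on $|\mathcal S|$ in Theorem 1 is also optimal.

**Remark 1 (Scope).** The MDP in Theorem 2 depends on the stepsize sequence. It has many actions, and some scores differ by exponentially small amounts or less. We have not optimized $c$.

## 6 Cautious $\kappa$-Policy Iteration

The $\kappa$-greedy policy interpolates between the $h$-greedy policies [2], so one might expect it to stall as well. It does not (see Appendix D for the proof).

**Theorem 4.** *For every MDP, every $\kappa\in[0,1]$ and all stepsizes in $(0,1]$, cautious $\kappa$-PI satisfies*
$$E_n\le15\,e^{-t_n/H}E_0 .$$

The proof tracks $w_n=(1-\kappa)v_n+\kappa T_\kappa v_n$ and shows that
$$w_{n+1}\ge(1-\alpha_n)w_n+\alpha_nTw_n .$$
A geometric lookahead reads the value function at every depth, so an improvement anywhere along a plan raises the value of that plan. A fixed-depth lookahead reads it only at the leaves. Our constructions exploit this by placing the improvements at intermediate states.

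**Remark 2 (The rate $\xi$ is lost).** Ordinary $\kappa$-PI contracts by $\xi$ [2], but the cautious version need not. Let $s_0$ be absorbing with value $1$. For $1\le i\le n+1$, let $s_i$ either stop with reward $0$ or move to $s_{i-1}$ with reward $-\varepsilon$. Start from stopping everywhere, with $\alpha_n\equiv1$. A move is never selected while its target has value $0$, so $v_n(s_{n+1})=0$. Letting $\varepsilon\to0$, the supremum of $E_n/E_0$ is at least $\gamma^n$ for every $\kappa$. Thus the order $H$ in Theorem 4 is attained by hard updates.

## 7 Discussion and Future Work

With exact values, the convergence guarantee of [3] strengthens to a dimension-free linear rate, uniformly in $\kappa$. For any fixed depth $h\ge2$, no dimension-free bound polynomial in the horizon is possible. To our knowledge, this is the first exponential separation between the two kinds of lookahead under the same update rule.

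For tree search, a simple remedy is to accept the lookahead action only if its advantage is at least a fraction $\eta$ of the largest advantage. Then (1) gives $E_n\le e^{-\eta t_n/H}E_0$.

Two questions remain. For $h\ge3$ and soft updates, we do not know the correct dimension-free halving time, which may be much larger than exponential. We also have not analyzed sampled critics, whose noise could shorten the stalls constructed here.

## A Proof of Theorem 1

We show by induction that, for $n<M$, the policy $\pi_n$ is as follows:

- $x_i$ climbs if and only if $i\le3n$;
- $y'_m$ goes if and only if $m\le n-1$, and $y_m$ goes if and only if $m\le n-2$;
- $u$ plays defer$_{n-1}$, or stop if $n=0$.

This holds at $n=0$. Under such a policy, $v_n(u)=v_n(d)=0$, and $v_n(x_i)$ is $1$ for $i\le3n$ and $0$ otherwise. We check the update at each kind of state.

At $u$, the score of defer$_m$ is $0$ for $m>n$. For $m\le n$, it is
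$$0.9\Big(-0.01+0.9\big(0.9-\tfrac{0.01}{m+1}\big)\Big)>0.7,$$
which increases with $m$. So defer$_n$ is greedy. Its advantage is $0$, and it is accepted.

At $y_m$ and $y'_m$, go has positive score because $(Tv_n)(x_{3m})\ge0.1$, so it is greedy. It is accepted exactly when the next state has positive value. This happens at $y'_m$ for $m\le n$, and at $y_m$ for $m\le n-1$. Elsewhere the fallback is stop.

At $x_i$, wait has score $0.81\,(Tv_n)(u)\in[0.405,0.81]$. Climb has score $1$ if $i\le3n+3$, and $0.271$ otherwise. In both cases the greedy action has nonnegative advantage. This completes the induction.

Finally, $0\le v_n\le v^*\le1$, while $v^*(x_{3M})=1$ and $v_n(x_{3M})=0$ for $n<M$. ∎

## B Proof of Theorem 2

Let $N$ be the largest $n$ with $t_n\le M$, and set
$$\tau_n=-\sum_{i<n}\log_2(1-\alpha_i).$$
Since $\alpha_i\le1/2$, we have $0<\tau_{n+1}-\tau_n\le1$ and $\tau_N\le2t_N\le2M$. For $n'\le n$, the policy $\pi_{n'}$ retains weight $2^{\tau_{n'}-\tau_n}$ in the mixture $\pi_n$.

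We first allow convenient tie-breaking. A *relaxed run* is a run of cautious 2-PI, for $n\le N$, in which $g_n(s)$ may be any distribution over 2-greedy actions. The test is applied to its mean advantage. We require the 1-step greedy action to be unique at every rejection.

Put $p=2^{-20}$ and $\theta=(1-p/2)^{1/2}$. Choose absolute constants $c_0>0$ and $k_0\ge100$ such that, whenever $k\ge k_0$ and $2\le M\le e^{c_0k}$,
$$\theta^{k-2}(kM+M+1)+M^22^{-k/2}\le\tfrac18. \tag{2}$$

**Proposition 5.** *Let $k\ge k_0$, $2\le M\le e^{c_0k}$ and $0<1-\beta\le1/(3000k)$. Some $\beta$-discounted MDP with at most $200Mk^2$ states has a relaxed run with $E_0\le9/8$ and $E_N\ge4/5$.*

We prove this in B.1–B.4, and deduce the theorem in B.5.

### B.1 The Construction

We describe each action by an affine form $a(y)=r+\sum_{s'}w(s')y(s')$ with $w\ge0$. Suppose that a positive function $\lambda$ satisfies
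$$\sum_{s'}w(s')\lambda(s')\le\beta\lambda(s)\quad\text{for every action at every state }s. \tag{3}$$
The forms then define a $\beta$-discounted MDP by a standard rescaling [13]. The action has reward $r/\lambda(s)$ and moves to $s'$ with probability $w(s')\lambda(s')/(\beta\lambda(s))$. The remaining probability goes to an absorbing state of reward $0$.

In the coordinates $y=\lambda v$, the action value is $a(y)$, the Bellman operator is $(Ty)(s)=\max_aa(y)$, and the 2-step score is $a(Ty)$. Comparisons within a state are unchanged, so we work with $y$.

Let $L=128k$ and $\mu=1/16$. In an i.i.d. sequence of waits (probability $z$) and climbs (probability $1-z$), let $G_j$ be the number of climbs before the $j$-th wait, with $G_0=0$. Define
$$\psi(z)=1-\frac{\mathbb E\min\{L,G_k\}}{L}=\sum_{i=0}^{L-1}\Big(1-\frac iL\Big)\binom{i+k-1}{i}z^k(1-z)^i,\qquad \delta=\psi(2^{-10}).$$

There is one state $o$, and for each $0\le m\le M$ there are:

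- a *source*, consisting of states $x_m(i,j)$ for $0\le i\le L$ and $0\le j\le k$;
- a state $\sigma_m$;
- *ladder* states $u(j,m)$ for $1\le j\le k$.

Let $u_\star=u(k,0)$. The actions are as follows.

| State | Action | Form |
|---|---|---|
| $o$ | single | $\mu\,y(u_\star)$ |
| $\sigma_m$ | single | $y(x_m(0,0))$ |
| $x_m(i,j)$, $i=L$ or $j=k$ | single | $\mu(1-j/k)\,y(u_\star)$ |
| $x_m(i,j)$, $i<L$ and $j<k$ | climb | $1/L+y(x_m(i+1,j))$ |
| | wait | $y(x_m(i,j+1))+\frac\mu k\,y(u_\star)$ |
| | alarm | $y(x_m(i,j+1))+\frac\mu k\,(2y(u_\star)-\Theta_m)$ |
| $u(j,m)$ | stop | $y(o)$ |
| | cash$_\ell$, $m\le\ell\le M$ | $y(\sigma_\ell)-\frac12+\ell\delta$ |
| | defer$_\ell$, $m\le\ell\le M$ | $y(u(j-1,\ell))$ |

There are two exceptions. Source $0$ has no wait or alarm actions, and $u(1,m)$ has only stop and cash$_m$. The constants $\Theta_m\in[1/2,1]$ are fixed in B.4.

To verify (3), put $\eta=1/(2400k)$ and
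$$\lambda(o)=1,\qquad\lambda(x_m(i,j))=1+3\mu(1-j/k)+\eta(L-i+k-j),$$
$$\lambda(\sigma_m)=\lambda(x_m(0,0))+\eta,\qquad\lambda(u(j,m))=\lambda(\sigma_m)+\eta j .$$
Then $1\le\lambda\le5/4$, and each row of the table satisfies $\sum w\lambda\le\lambda(s)-\eta$. For wait and alarm, this uses $\frac{2\mu}k\cdot\frac54\le\frac{3\mu}k$. Since $(1-\beta)\lambda(s)\le\eta$, condition (3) follows. The number of states is $(M+1)(L+2)(k+1)+2\le200Mk^2$.

We will prescribe the policies $\pi_n$, compute their values $y_n$, and verify that they form a relaxed run. They never play alarm, so their values do not depend on the $\Theta_m$.

### B.2 The Sources

For $m\ge1$, let $n_m$ be the first $n$ with $\tau_n\ge12m-11$. Then $\tau_{n_m}<12m-10$. All decision states of source $m$ start with wait. They select wait at iterations $n<n_m$, and climb from iteration $n_m$ on. Their common probability of waiting is therefore
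$$z_m(n)=\min\{1,2^{\tau_{n_m}-\tau_n}\}.$$
Set $z_0(n)=0$.

Write $B_n=y_n(u_\star)$. Backward induction through a source gives
$$y_n(x_m(i,j))=\mu(1-j/k)B_n+\frac{\mathbb E\min\{L-i,G_{k-j}\}}L, \tag{4}$$
where the expectation uses $z=z_m(n)$. Hence stop has value $\mu B_n$, and cash$_m$ has value $\mu B_n+F_m(n)$, where
$$F_m(n)=\tfrac12+m\delta-\psi(z_m(n)).$$

**Lemma 6.** *We have $\delta\le2^{-k/2}$, and the following hold.*

1. *Each $F_m$ is nondecreasing, $F_0\equiv\frac12$, and $F_m\le\frac12+m\delta\le\frac58$.*
2. *Let $m\ge1$. If $\tau_n\le12m-6$, then $F_m(n)<0$. If $\tau_n\ge12m$, then $F_m(n)\ge\frac12+(m-1)\delta$.*
3. *If $F_{m+1}(n)>0$ and $F_{m+1}(n)\ge F_m(n)$, then $F_{m+1}\ge F_m$ at all later iterations.*

*Proof.* The function $\psi$ is nondecreasing, because $G_k$ decreases stochastically with $z$. For $0<z\le2^{-9}$ and $i<L$,
$$z\frac{d}{dz}\ln\big(z^k(1-z)^i\big)=k-\frac{iz}{1-z}\in[k/2,k].$$
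On this interval it follows that
$$\tfrac k2\psi(z)\le z\psi'(z)\le k\psi(z),\qquad \psi(z/2)\le2^{-k/2}\psi(z). \tag{5}$$
In particular, $\delta\le2^{-k/2}$. Then $M\delta\le1/8$ by (2), and item 1 follows.

If $\tau_n\le12m-6$, then $z=z_m(n)\ge2^{-5}$. Thus $1-\psi(z)\le\mathbb EG_k/L\le k/(zL)\le1/4$, which gives $F_m(n)\le-1/8$. If $\tau_n\ge12m$, then $z_m(n)\le2^{-10}$, so $\psi(z_m(n))\le\delta$. This proves item 2.

In item 3, positivity implies $\tau_n>12m+6$, so $n\ge n_{m+1}$. From iteration $n$ on, $z_m=Rz_{m+1}$ for a constant $R\in[0,1/2]$. With $z=z_{m+1}$,
$$F_{m+1}-F_m=\delta-\big(\psi(z)-\psi(Rz)\big).$$
At iteration $n$, we have $\psi(Rz)\le\delta$. The hypothesis therefore gives $\psi(z)\le2\delta<\psi(2^{-9})$, so $z<2^{-9}$. On this range, (5) yields
$$z\frac d{dz}\big(\psi(z)-\psi(Rz)\big)\ge\tfrac k2\psi(z)-k\psi(z/2)\ge0 .$$
Since $z$ decreases with the iteration, $F_{m+1}-F_m$ cannot decrease. ∎

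Because $\tau_N\le2M<12M-11$, source $M$ waits throughout the run. In particular, $F_M(n)<0$ for $n\le N$.

### B.3 The Ladder

In this subsection, we subtract the common term $\mu B_n$ from all ladder values, action values and scores. Let
$$U_n(j,m)=y_n(u(j,m))-\mu B_n,\qquad\Phi_m(n)=\max\{0,\max_{\ell\ge m}F_\ell(n)\}.$$
The actions stop, cash$_\ell$ and defer$_\ell$ now have values $0$, $F_\ell(n)$ and $U_n(j-1,\ell)$. Thus $U_n$ is determined by the $F_\ell(n)$ and the ladder policy alone.

By induction on $j$, every action value at $u(j,m)$ is at most $\Phi_m(n)$. Since $o$ and $\sigma_\ell$ have one action each, the scores of stop and cash$_\ell$ are $0$ and $F_\ell(n)$. The score of defer$_\ell$ lies in $[F_\ell(n),\Phi_\ell(n)]$.

All ladder states start with stop. The state $u(1,m)$ selects stop while $F_m(n)\le0$, and cash$_m$ afterwards. For $j\ge2$, the state $u(j,m)$ selects stop while $\Phi_m(n)=0$. Otherwise, let $\ell$ be the largest maximizer of $F_\ell(n)$ over $\ell\ge m$, and select:

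- defer$_\ell$, if $U_n(j-1,\ell)\ge U_n(j,m)$;
- the mixture of defer$_\ell$ and cash$_\ell$ with mean advantage zero, if not.

This mixture exists because $U_n(j,m)\le\Phi_m(n)=F_\ell(n)$. By the score bounds, every selection is 2-greedy. Every selection also has nonnegative advantage, since stop is selected only while the policy is still pure stop. Thus these choices are valid in a relaxed run.

We have $U_n\ge0$, because cash$_\ell$ receives weight only after $F_\ell$ becomes positive. Let $Q_n$ and $\bar A_n$ denote the shifted action values and the selected advantage in the $y$ coordinates. At each ladder state $s$, the policy update gives
$$U_{n+1}(s)-U_n(s)=\alpha_n\bar A_n(s)+\sum_a\pi_{n+1}(a|s)\big(Q_{n+1}(s,a)-Q_n(s,a)\big). \tag{6}$$
Induction on the level shows that $U_n$ is nondecreasing in $n$.

**Lemma 7.** $U_N(k,0)\le1/8$.

*Proof.* All iterations below are at most $N$. Call $\ell$ *fresh* at $n$ if $F_\ell(n)>0$ and $F_\ell(n)>F_{\ell'}(n)$ for all $\ell'>\ell$. Call it *young* at $n$ if $\tau_n\le12\ell+14$. At levels $j\ge2$, the selected index is always fresh.

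*Step 1: young states often stop.* By Lemma 6(2), $u(j,\ell)$ selects stop whenever $\tau_n\le12\ell-6$. Hence, if $\ell$ is young at $n$,
$$\pi_n(\text{stop}\mid u(j,\ell))\ge2^{-20}=p .$$

*Step 2: fresh states have small values.* Let $\ell$ be fresh at $n$. Then $\ell<M$. Moreover,
$$\tau_n<12\ell+12, \tag{7}$$
since otherwise $F_{\ell+1}(n)\ge\frac12+\ell\delta\ge F_\ell(n)$.

Up to iteration $n$, all $F_{\ell'}$ with $\ell'\ge\ell+2$ are therefore negative. By Lemma 6(3), $F_{\ell+1}$ has never been both positive and at least $F_\ell$. So at each earlier iteration, either $\Phi_\ell=0$ or $\ell$ was fresh.

We claim that the states $u(j,\ell)$ have so far selected only stop and pure defer$_\ell$ (cash$_\ell$ at level 1), all at the same iterations. As long as this holds, they share one stopping probability $\zeta$, and
$$U(j,\ell)=(1-\zeta)^jF_\ell .$$
Whenever $\ell$ is fresh, this implies $U(j-1,\ell)\ge U(j,\ell)$, so the next selection is again pure. The claim follows by induction, and it includes the selection at $n$. By (7) and Step 1,
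$$U_n(j,\ell)\le(1-p)^j\le\theta^j .$$

Two consequences hold at every $u(j,m)$ with $j\ge2$. First, $\bar A_n\le\theta^{j-1}$. Second, cash$_\ell$ receives weight only when $\ell>m$. In that case $\tau_n>12\ell-6>12m$, so $F_\ell(n)\ge F_m(n)\ge1/2$.

*Step 3: long descents are unlikely.* Fix $\pi_n$ and a ladder state. If $\ell$ is not young at $n$, then by (7), defer$_\ell$ was selected only at iterations $n'$ with $\tau_{n'}<\tau_n-2$. These satisfy $\tau_{n'+1}<\tau_n-1$, so together they carry weight at most $1/2$ in $\pi_n$.

By Step 1, the probability of deferring twice in a row is at most $\frac12+\frac12(1-p)=\theta^2$. Hence a walk from $u_\star$ that draws its actions from $\pi_n$, and ends at stop or cash, reaches level $j$ with probability at most $\theta^{k-j-1}$.

*Step 4: summing the gains.* For $n<N$, unroll (6) from $u_\star$ down to level 1. By Step 2, the cash actions at levels $j\ge2$ contribute in total at most
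$$\chi_n=\sum_{\ell:\,F_\ell(n)\ge1/2}\big(F_\ell(n+1)-F_\ell(n)\big).$$
The advantage at level $j$ contributes at most $\alpha_n\theta^{k-j-1}\theta^{j-1}$. Therefore
$$U_{n+1}(k,0)-U_n(k,0)\le k\alpha_n\theta^{k-2}+\chi_n+\theta^{k-2}\sum_\ell\big(U_{n+1}(1,\ell)-U_n(1,\ell)\big).$$
Lemma 6(1) gives $\sum_n\chi_n\le\sum_\ell\ell\delta\le M^2\delta$. Also $U_0=0$, $U_N(1,\ell)\le1$ and $t_N\le M$. Summing over $n<N$ and applying (2) proves the lemma. ∎

### B.4 Verification of the Run

Since $B_n=\mu B_n+U_n(k,0)$, the sequence $B_n$ is nondecreasing. By Lemma 7, it lies in $[0,1/4]$. Let
$$W_n=(Ty_n)(u_\star)=\mu B_n+\Phi_0(n).$$
This sequence is nondecreasing, lies in $[1/2,1]$, and does not depend on the $\Theta_m$. It satisfies
$$W_n-B_n=\Phi_0(n)-U_n(k,0)\ge3/8 .$$
Set $\Theta_m=W_{n_m}$ if $n_m\le N$, and $\Theta_m=1$ otherwise.

It remains to verify the selections in the sources $m\ge1$. The score of alarm minus that of wait is $\frac\mu k(W_n-\Theta_m)$. The difference of their action values is $\frac\mu k(B_n-\Theta_m)<0$.

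*Iterations $n<n_m$.* By (4) with $z=1$, we have $0\le Ty_n-y_n\le1/L$ throughout the source. Thus the score of climb exceeds the state's value by at most $2/L=2/(128k)$. The score of wait exceeds it by at least $\frac\mu k(W_n-B_n)\ge3/(128k)$. Alarm scores no more than wait. So wait is greedy and has advantage zero, and it is accepted.

*Iterations $n\ge n_m$.* Alarm now scores at least as much as wait, so climb or alarm is greedy. By (4), the value of climb minus that of wait at $x_m(i,j)$ is
$$\frac1L\,\mathbb E\big[\min\{L-i,1+G_{k-j}\}-\min\{L-i,G_{k-j-1}\}\big].$$
This is positive, because $G_{k-j}\ge G_{k-j-1}$ and both vanish with positive probability. Hence climb is the unique 1-step greedy action. Since the policy mixes only wait and climb, alarm has negative advantage. If climb is 2-greedy, we propose it and it is accepted. Otherwise we propose alarm, which is rejected in favor of climb.

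The prescribed policies are therefore a relaxed run.

We now bound its errors. At $x_M(0,0)$, we have $y_N=\mu B_N$. Always climbing shows that the optimal value there satisfies $y^*\ge1+\mu y^*(u_\star)\ge1+\mu B_N$. Since $\lambda\le5/4$, we get $E_N\ge4/5$.

For the initial error, define $\bar y(x_m(i,j))=1-i/L+2\mu(1-j/k)$ and $\bar y(\sigma_m)=9/8$, with $\bar y=1$ at $o$ and on the ladder. The table gives $T\bar y\le\bar y$, so $y^*\le\bar y\le9/8$. Since $y_0\ge0$ and $\lambda\ge1$, we get $E_0\le9/8$. This proves Proposition 5. ∎

### B.5 Removing Ties and Increasing the Depth

**Lemma 8.** *Consider a relaxed run on a $\beta$-discounted MDP, and let $\beta<\beta'<1$. There are a $\beta'$-discounted MDP with six more states and an initial policy for which cautious 2-PI has errors arbitrarily close to $E_0,\dots,E_N$. At each iteration $n\le N$ and each state with more than one action, the 2-greedy action is unique and has nonzero advantage.*

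*Proof.* We add a clock that changes scores in a controlled way, while shifting all old values equally. Let $\varepsilon,\varepsilon'>0$ be small. Put $\rho_n=1-2^{-\tau_n}$, which is strictly increasing.

*New states.* Add an absorbing state $\bot'$ of reward $0$. Add a clock state with two actions leading to $\bot'$, of rewards $0$ (played initially) and $\varepsilon$. Its value at iteration $n$ is $\varepsilon\rho_n$. Add a relay state whose single action has reward $0$ and leads to the clock.

Finally, add states $e_0,e_1,e_2$. Each has a *main* action, with reward $0$, leading to the clock. Each initially plays a copy of this action with reward $-\varepsilon'$. Each also has a *decoy* action. To define the decoys, let $r_0=\beta'\varepsilon\rho_N$, and choose $\iota>0$ with $r_0+\iota<\beta'\varepsilon$ and $\iota\le\beta'^2\varepsilon$.

- At $e_0$, the decoy has reward $r_0$ and leads to $\bot'$.
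- At $e_1$, it has reward $r_0+\iota$ and leads to $\bot'$.
- At $e_2$, it has reward $r_0$. It leads to the relay with probability $\iota/(\beta'^2\varepsilon)$, and to $\bot'$ otherwise.

For each decoy, the action value equals the score. These numbers are
$$r_0,\qquad r_0+\iota,\qquad r_0+\iota\rho_n. \tag{8}$$
The main action has the larger score $\beta'\varepsilon$ and positive advantage, so it is always selected. Hence the three states have the same value,
$$\zeta_n=\beta'\varepsilon\rho_n-\varepsilon'(1-\rho_n).$$
For $n\le N$, their largest action values are given by (8).

*Old states.* For each old state $s$ and each $0\le i\le N$, add an action $[i]$ with the mean reward and transition law of $g_i(s)$. Also add a *penalized* copy of each original action, with its reward reduced by $\varepsilon'$. The initial policy is $\pi_0$, played through the penalized copies.

Every action now makes its old transition with probability $\beta/\beta'$, and otherwise moves to one of $e_0,e_1,e_2$. In the latter event, original and penalized actions move to $e_0$. Action $[i]$ moves to $e_2$ with probability $2\rho_i/3$, to $e_1$ with probability $(1-\rho_i^2)/3$, and to $e_0$ otherwise.

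*Induction.* Suppose that at iteration $n$ the new policy induces $\pi_n$ on the original actions, and has penalized weight $1-\rho_n$ at every old state. Its value on the old states is then $v_n$ plus the constant
$$\frac{(\beta'-\beta)\zeta_n-\varepsilon'(1-\rho_n)}{1-\beta}.$$
The advantage of each unpenalized action is its old advantage plus $\varepsilon'(1-\rho_n)$. A penalized action is never 1-step or 2-step greedy.

By (8), the scores of unpenalized actions equal their old scores plus a common constant, except that action $[i]$ receives the further bonus
$$(\beta'-\beta)\,\iota\,\frac{1+\rho_n^2-(\rho_n-\rho_i)^2}{3}.$$
This bonus is uniquely maximized at $i=n$, where it is positive. Since $[n]$ has maximal old score, it is the unique 2-greedy action.

If $g_n(s)$ was accepted, then $[n]$ has positive advantage. If it was rejected, then $[n]$ has negative advantage, provided $\varepsilon'$ is smaller than the finitely many rejection margins. In that case, every 1-step greedy action induces the unique old fallback action. This completes the induction.

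As $\varepsilon,\varepsilon'\to0$, the errors at the new states vanish, and the errors at the old states tend to their original values. ∎

To prove Theorem 2, take
$$\beta=\gamma^h,\qquad\beta'=\gamma^{h-1},\qquad k=\lfloor H/(3000h)\rfloor .$$
If $c$ is small enough, then $2\le M\le e^{cH/h}$ implies $k\ge k_0$ and $M\le e^{c_0k}$. Also, $1-\beta\le h/H\le1/(3000k)$. Since $(4/5)/(9/8)>2/3$, Proposition 5 and Lemma 8 give a $\beta'$-discounted MDP on which cautious 2-PI has $E_N\ge\frac23E_0>0$.

In front of each state $s$, insert a corridor of $h-2$ single-action states with reward $0$. Redirect every transition into $s$ to the entrance of its corridor, and use discount $\gamma$. Values and action values at the original states are unchanged. At the entrance to the corridor of $s$, $T^{h-1}v_n$ equals $\gamma^{h-2}(Tv_n)(s)$. Thus the new $h$-step scores equal the previous 2-step scores, and the runs coincide.

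The errors in the corridors are discounted copies of the original errors, so $E_n$ is unchanged. By (1), $E_n\ge E_N$ for $n\le N$. The number of states is at most $h(200Mk^2+6)\le MH^2$. ∎

## C Proof of Theorem 3

*First statement.* We use the sum of the values as a potential, as in the analysis of the simplex method [14]. Let $\Delta=T^hv_n-v_n$. Since $T^jv_n$ is nondecreasing in $j$,
$$0\le\Delta=(T^{g_n}v_n-v_n)+\gamma P^{g_n}(T^{h-1}v_n-v_n)\le A_n+\gamma P^{g_n}\Delta .$$
Hence $\|\Delta\|\le H\|A_n\|$, and
$$E_n\le H\|Tv_n-v_n\|\le H\|\Delta\|\le H^2\|A_n\|.$$
By (1),
$$t_nE_n\le\sum_{i<n}\alpha_iE_i\le H^2\sum_s(v_n-v_0)(s)\le H^2|\mathcal S|E_0 .$$

*Second statement.* For $h=2$, we have
$$T^{b_n}Tv_n\ge Tv_n. \tag{9}$$
Indeed, at an accepting state the left side equals $T^2v_n$. At a rejecting state, it is at least $T^{b_n}v_n=Tv_n$.

Fix $a<e$ with $t_e-t_a\ge1$, and let $\omega_n=\alpha_n\prod_{n<i<e}(1-\alpha_i)$. For $a\le m<e$, the policy $\pi_e$ mixes $b_m,\dots,b_{e-1}$ with weights $\omega_m,\dots,\omega_{e-1}$, and gives the remaining weight to $\pi_m$. Since $T^{\pi_m}v_e\ge v_m$,
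$$v_e-v_m\ge\sum_{n=m}^{e-1}\omega_n\Big[(v_n-v_m)+A_n+\gamma P^{b_n}(v_e-v_n)\Big]. \tag{10}$$

Define $C_0(m)=1$ and $C_j(m)=\sum_{n=m}^{e-1}\omega_nC_{j-1}(n)\in[0,1]$. We claim that
$$v_e-v_m\ge C_j(m)\big(Tv_m-v_m-\gamma^jE_a\mathbf 1\big). \tag{11}$$
For $j=0$, the right side is nonpositive. For the inductive step, apply the claim for $j-1$ to $v_e-v_n$ in (10). The first two terms in the bracket are nonnegative, and $C_{j-1}(n)\le1$. So the bracket is at least
$$C_{j-1}(n)\big(T^{b_n}Tv_n-v_m-\gamma^jE_a\mathbf 1\big).$$
Now (9) and $Tv_n\ge Tv_m$ give (11).

Let $C=C_K(a)$. It is the sum of all degree-$K$ monomials in $\omega_a,\dots,\omega_{e-1}$. These weights sum to at least $1-\exp(-1)>1/2$, so $C\ge2^{-K}/K!$. Since $\gamma^K\le1/(2H)$, inequality (11) yields
$$E_e\le(1-C+C\gamma+C\gamma^K)E_a\le\Big(1-\frac1{2^{K+1}K!\,H}\Big)E_a .$$
The first $n$ iterations contain at least $\lfloor t_n/2\rfloor$ disjoint windows of total stepsize at least $1$. The statement follows. ∎

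## D Proof of Theorem 4

If $\kappa=1$, then $g_n$ is optimal, and (1) gives $E_{n+1}\le(1-\alpha_n/H)E_n$. Assume now that $\kappa<1$, and set
$$\Delta_n=T_\kappa v_n-v_n\ge0,\qquad w_n=v_n+\kappa\Delta_n\le v^* .$$
The vector $T_\kappa v_n$ is the optimal value of a $\kappa\gamma$-discounted MDP, whose Bellman equation reads $T_\kappa v_n=Tw_n$. Thus $Tw_n-w_n=(1-\kappa)\Delta_n$.

Write $P=P^{g_n}$. The definition of $T_\kappa^{g_n}$ gives $T^{g_n}v_n-v_n=(I-\kappa\gamma P)\Delta_n$, an identity also used in [3]. By (1),
$$v_{n+1}-v_n\ge\alpha_n(I-\kappa\gamma P)\Delta_n. \tag{12}$$
Since $T_\kappa v_{n+1}\ge T_\kappa^{g_n}v_{n+1}$, and the matrix $(I-\kappa\gamma P)^{-1}P$ is nonnegative,
$$T_\kappa v_{n+1}-T_\kappa v_n\ge(1-\kappa)\gamma(I-\kappa\gamma P)^{-1}P(v_{n+1}-v_n)\ge\alpha_n(1-\kappa)\gamma P\Delta_n. \tag{13}$$
Add $1-\kappa$ times (12) to $\kappa$ times (13). The terms in $P\Delta_n$ cancel, leaving
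$$w_{n+1}-w_n\ge\alpha_n(1-\kappa)\Delta_n=\alpha_n(Tw_n-w_n). \tag{14}$$
Consequently, $\|v^*-w_n\|\le e^{-t_n/H}\|v^*-w_0\|$.

It remains to pass from $w_n$ to $v_n$. Let $H_\kappa=1/(1-\kappa\gamma)\le H$ and $f_n=(v^*-w_n)/(1-\kappa)\ge0$. Since
$$\|v^*-w_0\|\le(1-\kappa+\kappa\xi)E_0=(1-\kappa)H_\kappa E_0,$$
we have $\|f_m\|\le H_\kappa e^{-t_m/H}E_0$. Moreover, (14) gives $\sum_{i=m}^{n-1}\alpha_i\Delta_i\le f_m$.

For $m\le i<n$, monotonicity gives
$$v^*-v_n\le v^*-v_i=(1-\kappa)f_i+\kappa\Delta_i\le(1-\kappa)f_m+\kappa\Delta_i .$$
Averaging over $i$ with weights $\alpha_i/(t_n-t_m)$, we obtain
$$E_n\le\Big(1-\kappa+\frac\kappa{t_n-t_m}\Big)H_\kappa\,e^{-t_m/H}E_0 .$$

If $t_n\ge H_\kappa$, take the largest $m$ with $t_n-t_m\ge H_\kappa$. Then $t_m\ge t_n-H_\kappa-1\ge t_n-2H$. Using $(1-\kappa)H_\kappa\le1$, we get
$$E_n\le2e^2e^{-t_n/H}E_0\le15\,e^{-t_n/H}E_0 .$$
If $t_n<H_\kappa$, the same bound follows from $E_n\le E_0$. ∎
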